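# A TIETZE EXTENSION THEOREM FOR BOUNDED MONOTONE OPERATORS IN ARBITRARY BANACH SPACES WITH APPLICATION TO A MODEL IN ELECTRICITY PRODUCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Half-space methods for variational inequalities evaluate the operator outside the feasible set, where it may not be defined. We characterize the monotone operators with bounded range, given on an arbitrary subset of an arbitrary real Banach space, that have a norm-continuous monotone extension to the whole space. No reflexivity, separability or smoothness of the space is required. In particular, the theorem holds in spaces where its analogue for gradients of convex functions fails. We deduce that all bounded continuous monotone operators on a bounded closed convex set with nonempty interior extend if and only if every boundary point of the set is a denting point. Finally, we apply the criterion to an electricity market with an emission cap.

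*Key words and phrases.* monotone operator; continuous extension; variational inequality; Banach space; denting point.

*Mathematics Subject Classification:* 47H05, 54C20, 47J20, 46B20.

## 1. Introduction

Let $E\neq\{0\}$ be a real Banach space with dual $E^*$, and let $C\subset E$ be nonempty. An operator $A:C\to E^*$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in C$. We call it *bounded* if $A(C)$ is bounded. Continuity refers to the norm topologies unless otherwise stated. When $C$ is closed and convex, the variational inequality problem asks for $x\in C$ with

$$\langle Ax,y-x\rangle\ge0,\quad\forall\,y\in C.\tag{1.1}$$

Projections onto $C$ can be costly. Fukushima [12], and later Bello Cruz and Iusem [4], therefore replaced them by projections onto half-spaces containing $C$. Oyewole, Jolaoso and Mewomo [17] proposed an extragradient method of this kind for pseudomonotone operators in Banach spaces. In their paper $A$ is given on $C$ only. However, their Algorithm 3.4 evaluates $A$ at points built from projections onto larger sets, and these points need not lie in $C$. This raises a basic question.

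*When is a monotone operator on $C$ the restriction of a continuous monotone operator on $E$?*

Such an extension need not exist, even for polynomial operators. On $C=[-1,1]\times[0,1]$ let

$$A(s,t)=\left(2st,\ \tfrac14-s^2\right).$$

Then $\langle A(s,t)-A(s',t'),(s-s',t-t')\rangle=(t+t')(s-s')^2\ge0$. The operator vanishes at $(\pm\frac12,0)$ but not at $(0,0)$. By Minty's lemma, a continuous pseudomonotone operator on $\mathbb R^2$ has a convex zero set. Thus $A$ does not even have a continuous pseudomonotone extension to the plane.

Continuity and monotonicity can each be preserved separately. Continuous maps extend from closed sets by the theorems of Tietze and Dugundji [10]. Bounded monotone operators have everywhere defined monotone extensions by the theorem of Debrunner and Flor [8]. In Hilbert spaces, Reich and Simons [18] and Bauschke and Wang [3] approached monotone and Kirszbraun extensions through Fitzpatrick functions [11]. The resulting monotone operators need not be continuous.

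More is known for gradients. Azagra and Mudarra [2] characterized the jets on compact subsets of $\mathbb R^n$ that have convex $C^1$ extensions. Azagra, Le Gruyer and Mudarra [1] treated convex $C^{1,\omega}$ extensions in Hilbert spaces and convex $C^{1,\alpha}$ extensions in suitable superreflexive spaces, and showed that these results fail in $c_0$. De Bernardi and Veselý [7] studied the extension of quasiconvex functions from uniformly convex sets. These methods work with a potential, which a monotone operator need not have. We know of no earlier solution of the question above, even for bounded operators in infinite-dimensional Hilbert spaces.

In this paper we answer the question for bounded operators in every Banach space. Let $\mathcal P(C)$ be the set of finitely supported probability measures on $C$. For $\mu\in\mathcal P(C)$ put

$$x_\mu=\sum_u\mu_uu,\qquad A_\mu=\sum_u\mu_uAu,\qquad v_\mu=\frac12\sum_{u,w}\mu_u\mu_w\langle Au-Aw,u-w\rangle .$$

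Consider the following condition.

> **(T)** If $\mu_j,\nu_j\in\mathcal P(C)$, the sequences $\{x_{\mu_j}\}$ and $\{x_{\nu_j}\}$ converge to the same point of $E$, and $v_{\mu_j},v_{\nu_j}\to0$, then $\|A_{\mu_j}-A_{\nu_j}\|\to0$.

Our results are as follows.

(i) A bounded monotone operator $A:C\to E^*$ has a continuous monotone extension to $E$ if and only if (T) holds (Theorem 4.2). Both $E$ and $C$ are arbitrary. The values of the extension can be kept arbitrarily close to the weak* closed convex hull of $A(C)$.

(ii) Let $C$ be bounded, closed and convex with nonempty interior. All bounded continuous monotone operators on $C$ extend in this way if and only if every boundary point of $C$ is denting (Corollary 4.3).

(iii) A continuous monotone operator on a compact convex set extends if and only if it is affine on every segment $[x,y]$ with $\langle Ax-Ay,x-y\rangle=0$ (Corollary 4.4).

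The proof first constructs an extension that is continuous wherever monotonicity leaves no room for change. Elsewhere this extension has a margin of strict monotonicity. We then use the margin repeatedly, each time replacing a third of the operator by a continuous map. Weights defined from a well-ordering of $E$ take the place of a smooth norm. The construction uses the axiom of choice and is not a numerical procedure.

Section 2 collects the tools. Section 3 states the extension scheme and shows that its steps can be carried out. Section 4 proves convergence and derives the consequences. Section 5 treats the electricity model.

## 2. Preliminaries

For $\mu\in\mathcal P(C)$, $u\in E$ and $g\in E^*$, direct expansion gives

$$\sum_w\mu_w\langle Aw-g,w-u\rangle=v_\mu+\langle A_\mu-g,x_\mu-u\rangle.\tag{2.1}$$

This identity and the next two lemmas are standard in the theory of enlargements of monotone operators [5, 6].

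**Lemma 2.1.** *Let $B$ be an $E^*$-valued map on the closed ball of radius $\delta>0$ about $x$. Suppose that $\langle g-Bu,x-u\rangle\ge-h$ on this ball. Then, for every $p\in E^*$,*

$$\|g-p\|\le\sup_{\|u-x\|\le\delta}\|Bu-p\|+\frac h\delta .$$

*Proof.* For $\|y\|\le1$ and $u=x+\delta y$ we have $\langle g-p,y\rangle\le\langle Bu-p,y\rangle+h/\delta$. □

**Lemma 2.2.** *Let $B$ be a monotone extension of $A$, possibly $A$ itself, which is defined near $x$ and continuous at $x$. If $x_{\mu_j}\to x$ and $v_{\mu_j}\to0$, then $A_{\mu_j}\to Bx$.*

*Proof.* By (2.1), $\langle A_{\mu_j}-Bu,x_{\mu_j}-u\rangle\ge-v_{\mu_j}$ for all $u$ near $x$. Apply Lemma 2.1 at $x_{\mu_j}$ with $p=Bx$. Let $j\to\infty$ and then $\delta\to0$. □

For a set $I$ and $\lambda\in\ell_1(I)$, write $\sigma(\lambda)=\sum_u\lambda_u$ and $(\lambda,f)=\sum_u\lambda_uf(u)$. We need Scheffé's lemma for nets.

**Lemma 2.3.** *Suppose that nonnegative $\lambda^j\in\ell_1(I)$ converge pointwise to $\lambda\in\ell_1(I)$ and that $\limsup\sigma(\lambda^j)\le\sigma(\lambda)$. Then $\|\lambda^j-\lambda\|_1\to0$.*

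*Proof.* We have $\|\lambda^j-\lambda\|_1=2\sum_u(\lambda_u-\lambda^j_u)_++\sigma(\lambda^j)-\sigma(\lambda)$. The terms of the sum tend to zero and are dominated by the summable family $(\lambda_u)$. □

Now suppose that $I$ is well-ordered. For $\lambda\in\ell_1(I)$ define

$$(T\lambda)_u=\sum_{w\le u}\lambda_w,\qquad Q(\lambda)=(\lambda,T\lambda)=\tfrac12\sigma(\lambda)^2+\tfrac12\|\lambda\|_2^2.\tag{2.2}$$

For $I=\mathbb N$, the skew part of $T$ is a multiple of the operator of Gossez [13].

**Lemma 2.4.** *Let $f:I\to\mathbb R$ be bounded above, $s\in\mathbb R$ and $\eta>0$. There is a unique nonnegative $\lambda=W(f,s,\eta)\in\ell_1(I)$ with*

$$\eta(T\lambda)_u=\sup_{w\le u}\,(f(w)-s)_+,\quad u\in I .$$

*It has the following properties.*

(a) $\eta\sigma(\lambda)=(\sup f-s)_+$.

(b) $f(u)-s\le\eta(T\lambda)_u$, *with equality if* $\lambda_u>0$.

(c) *If $f,f'$ are bounded and $\lambda'=W(f',s',\eta)$, then*

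$$(\lambda-\lambda',f-f')\ge(\sigma(\lambda)-\sigma(\lambda'))(s-s')+\eta Q(\lambda-\lambda').$$

*Proof.* Let $m(u)=\sup_{w\le u}(f(w)-s)_+$. The only possible choice is $\eta\lambda_u=m(u)-\sup_{w<u}m(w)$, where the empty supremum is $0$. Transfinite induction shows that this choice satisfies $\eta T\lambda=m$, and (a) follows. If $\lambda_u>0$, the supremum defining $m(u)$ is positive and attained at $u$, which gives (b).

By (b), $(\lambda-\lambda',f-s)\ge\eta(\lambda-\lambda',T\lambda)$. Adding the symmetric inequality gives (c). □

Limits over the nonempty finite subsets $F$ of a set $S$ are taken along a fixed ultrafilter containing $\{F:u\in F\}$ for every $u\in S$. They are denoted by $\lim_F$. Bounded real families have such limits, and so do families in a weak* compact subset of $E^*$, in the weak* topology.

## 3. The extension scheme

In this section we state the scheme and prove that the objects it requires exist.

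**Statement 3.1.** *Let $C$ be a nonempty subset of a real Banach space $E$, and let $A:C\to E^*$ be monotone with $M=\sup_{u\in C}\|Au\|<\infty$. Fix $\varepsilon>0$ and put*

$$K=\overline{\operatorname{co}}^{\,w^*}A(C)+\{g\in E^*:\|g\|\le\varepsilon\},\qquad N=M+\varepsilon .$$

*The set $K$ is convex and weak\* compact, and its elements have norm at most $N$.*

**Assumption 3.2.** *The operator $A$ satisfies* (T).

**Algorithm 3.3.** *Continuous monotone extension*

**Step I:** Choose $B_0:E\to K$ and $\rho:E\to[0,1]$ such that, with $Z=\{x:\rho(x)=0\}$:

- (I1) $C\subset Z$, and $B_0=A$ on $C$;
- (I2) $\langle B_0x-B_0y,x-y\rangle\ge(\rho(x)-\rho(y))^2$ for all $x,y\in E$;
- (I3) $B_0$, as a map on $E$, is continuous at each point of $Z$.

Set $P_0=0$, $d_0(x,y)=|\rho(x)-\rho(y)|$ and $k=0$.

**Step II:** Put $\theta_k=(3/4)^kN$. Let $r_k(x)$ be the largest $r\in[0,1]$ for which

$$\operatorname{diam}P_k(\{u:d_k(u,x)<r\})\le\theta_k/8,$$

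where the empty set has diameter $0$. Define

$$\rho_k(x)=\sqrt{\frac{\theta_k}{128N}}\ \min\{r_k(x),\,d_k(x,Z)\}.$$

**Step III:** Choose $G_k,H_k:E\to K$ and a pseudometric $D_k$ on $E$ such that, for all $x,y,u\in E$:

- (S1) $G_kx=H_kx=B_kx$ if $\rho_k(x)=0$;
- (S2) $\langle g-B_ku,x-u\rangle\ge-4\rho_k(x)^2$ for $g\in\{G_kx,H_kx\}$;
- (S3) $\langle(G_k+H_k)x-(G_k+H_k)y,x-y\rangle\ge D_k(x,y)^2-10(\rho_k(x)-\rho_k(y))^2$;
- (S4) if $\rho_k(x)>0$ and $D_k(x_j,x)\to0$, then $H_kx_j\to H_kx$.

**Step IV:** Define

$$B_{k+1}=\frac{B_k+G_k+H_k}3,\qquad P_{k+1}=\frac{2P_k+H_k}3,\qquad d_{k+1}=\sqrt{\frac{d_k^2+D_k^2}6}.$$

**Step V:** Replace $k$ by $k+1$ and return to Step II.

**Remark 3.4.** The maps $B_k$ will be monotone, the maps $P_k$ will be continuous, and their uniform distance will decrease geometrically. This pattern of successive approximation comes from the proofs of Tietze's theorem and of Michael's selection theorem [16]. The idea of an extension that is tight only where the data force it to be occurs, for Lipschitz maps, in Guéritaud and Kassel [14].

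**Proposition 3.5.** *Under Assumption 3.2, Step I can be carried out.*

*Proof.* Let $\gamma=\min\{\frac12,\frac{\varepsilon}{M+1}\}$ and $p(y)=\int_0^{\|y\|}\min\{s,\gamma\}\,ds$. The function $p$ is convex and continuous. Its subgradients $e\in\partial p(y)$ are characterized by $\|e\|=\min\{\|y\|,\gamma\}$ and $\langle e,y\rangle=\|e\|\|y\|$. Hence, if also $e'\in\partial p(y')$,

$$\langle e-e',y-y'\rangle\ge(\|e\|-\|e'\|)(\|y\|-\|y'\|)\ge(\|e\|-\|e'\|)^2.\tag{3.1}$$

Fix a nonempty finite set $F\subset C$, and let

$$\Lambda=\{\lambda\in[0,\infty)^F:|\sigma(\lambda)-1|\le\gamma\}.$$

Write $x_\lambda=\sum\lambda_uu$ and $A_\lambda=\sum\lambda_uAu$. Define the skew-symmetric matrix $S_{uw}=\frac12\langle Au+Aw,w-u\rangle$ for $u,w\in F$.

Let $x\in E$. By Kakutani's fixed point theorem, some $\lambda\in\Lambda$ minimizes over $\Lambda$ the convex function

$$\lambda'\mapsto\sum_u\lambda'_u\big(\langle Au,u-x\rangle+(S\lambda)_u\big)+p(x-x_{\lambda'})+\tfrac12(\sigma(\lambda')-1)^2 .$$

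Put $t=\sigma(\lambda)-1$. The optimality condition gives $e\in\partial p(x-x_\lambda)$ such that

$$(\lambda'-\lambda,\Phi)\ge0\quad\forall\,\lambda'\in\Lambda,\qquad\Phi(u):=\langle Au,u-x\rangle+(S\lambda)_u-\langle e,u\rangle+t.\tag{3.2}$$

For each $x$ select one pair $(\lambda,e)$ with $e\in\partial p(x-x_\lambda)$ that satisfies (3.2). For $x\in F$ select the unit mass at $x$ and $e=0$. This is allowed, because then $\Phi(u)=\frac12\langle Au-Ax,u-x\rangle\ge0$ and $\Phi(x)=0$. Define

$$B_Fx=A_\lambda+e,\qquad\rho_F(x)=\max\{|t|,\|e\|\},\qquad\mu=\mu_F(x)=\frac{\lambda}{1+t}\in\mathcal P(C).$$

Since $B_Fx=(1+t)A_\mu+e$, we have

$$\|B_Fx-A_\mu\|\le(M+1)\rho_F(x)\le\varepsilon.\tag{3.3}$$

In particular $B_Fx\in K$.

Let primes refer to a second point $x'$. Adding the two inequalities (3.2) gives $(\lambda-\lambda',\Phi-\Phi')\le0$. The skew term drops out, and rearranging yields

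$$\langle B_Fx-B_Fx',x-x'\rangle\ge\langle e-e',(x-x_\lambda)-(x'-x_{\lambda'})\rangle+(t-t')^2 .$$

By (3.1),

$$\langle B_Fx-B_Fx',x-x'\rangle\ge(\rho_F(x)-\rho_F(x'))^2.\tag{3.4}$$

Suppose now that $\rho_F(x)<\gamma$. Then $\|x-x_\lambda\|=\|e\|\le\rho_F(x)$, so

$$\|x_\mu-x\|\le2(1+\|x\|)\rho_F(x),\qquad\|x_\mu\|\le2(1+\|x\|).$$

Since $|t|<\gamma$, we may take $\lambda'=(1\pm s)\lambda$ in (3.2) for small $s>0$. Thus $(\lambda,\Phi)=0$, that is,

$$\sum_u\mu_u\langle Au,u-x\rangle=\langle e,x_\mu\rangle-t .$$

By (2.1), $v_\mu=\langle e,x_\mu\rangle-t+\langle A_\mu,x-x_\mu\rangle$. Consequently

$$\|x_\mu-x\|+v_\mu\le(2M+5)(1+\|x\|)\rho_F(x)\quad\text{whenever }\rho_F(x)<\gamma.\tag{3.5}$$

Set $B_0x=\lim_FB_Fx$ and $\rho(x)=\lim_F\rho_F(x)$. Property (I1) follows from our selection at points of $F$, and (I2) follows from (3.4).

To prove (I3), let $z\in Z$ and $x_j\to z$. By (I2), $\rho(x_j)^2\le2N\|x_j-z\|\to0$. The norm of $E^*$ is weak* lower semicontinuous, so we can choose $F_j$ with

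$$\rho_{F_j}(x_j)\le\rho(x_j)+\tfrac1j,\qquad\rho_{F_j}(z)\le\tfrac1j,\qquad\|B_0x_j-B_0z\|\le\|B_{F_j}x_j-B_{F_j}z\|+\tfrac1j .$$

Put $\mu_j=\mu_{F_j}(x_j)$ and $\nu_j=\mu_{F_j}(z)$. By (3.5), $x_{\mu_j},x_{\nu_j}\to z$ and $v_{\mu_j},v_{\nu_j}\to0$. Condition (T) and (3.3) now give $B_0x_j\to B_0z$. □

The next proposition supplies the continuous part of each iterate. It does not use (T).

**Proposition 3.6.** *Step III can be carried out for every monotone $B_k:E\to K$ and every function $\rho_k:E\to[0,1]$.*

*Proof.* Within this proof we write $B,\rho,G,H,D$ for $B_k,\rho_k,G_k,H_k,D_k$. Fix a well-ordering of $E$.

For $n\ge0$ let $\eta_n=4^{-n}$. Let $m_n:(0,1]\to[0,1]$ equal $1$ at $2^{-n}$, vanish at all other points $2^{-j}$, and be affine between consecutive such points. For $r\in(0,1]$, at most two of the numbers $m_n(r)$ are nonzero, and

$$\sum_nm_n(r)=1,\qquad m_n(r)>0\ \Longrightarrow\ \eta_n\le4r^2.\tag{3.6}$$

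On each dyadic interval, the curve $r\mapsto(2^{-n}m_n(r))_n$ in $\ell_2$ has speed $\sqrt5$. Therefore

$$\sum_n\eta_n(m_n(r)-m_n(r'))^2\le5(r-r')^2.\tag{3.7}$$

We proceed in three parts.

*Part 1: finite problems.* Fix $x$ with $\rho(x)>0$, write $m_n=m_n(\rho(x))$, and let $F\subset E$ be finite with $x\in F$. For $g\in K$ put

$$f_{x,g}(u)=\langle Bu-g,x-u\rangle,\qquad s_n=\max_Ff_{x,g}-\eta_nm_n,\qquad\lambda^n=W(f_{x,g}|_F,s_n,\eta_n).$$

By Lemma 2.4(a), $\sigma(\lambda^n)=m_n$. Hence $\lambda=\sum_n\lambda^n$ is a probability measure on $F$. Its barycenter $x_\lambda$ depends continuously on the restriction of $g$ to $\operatorname{span}F$. These restrictions form a finite-dimensional compact convex set. By the Hartman–Stampacchia theorem [15], there is $g_F\in K$ whose measure $\lambda_F$ satisfies

$$\langle g-g_F,x_{\lambda_F}-x\rangle\ge0,\quad\forall\,g\in K.\tag{3.8}$$

Denote the objects belonging to $g_F$ by $f_F$, $s_{n,F}$ and $\lambda_F^n$, with the weights extended by zero to $E$. Put $h_F=\sum_u(\lambda_F)_uBu$. Inequality (3.8) says that

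$$(\lambda_F,f_F)\le(\lambda_F,f_{x,g}),\quad\forall\,g\in K.\tag{3.9}$$

Taking $g=Bx$ and using monotonicity, we get $(\lambda_F,f_F)\le0$. By Lemma 2.4(b) and (3.6), $f_F\ge\max_Ff_F-4\rho(x)^2$ on the support of $\lambda_F$. Since $f_F(x)=0$, we conclude that

$$0\le\max_Ff_F\le4\rho(x)^2,\qquad(\lambda_F,f_F)\ge-4\rho(x)^2.\tag{3.10}$$

For $u\in E$, monotonicity and (3.9) with $g=Bu$ give

$$\langle h_F-Bu,x-u\rangle\ge\sum_w(\lambda_F)_w\langle Bw-Bu,x-w\rangle=(\lambda_F,f_{x,Bu})\ge-4\rho(x)^2.\tag{3.11}$$

Let primes refer to another point $x'\in F$ with $\rho(x')>0$. Both measures have mass one, so

$$(\lambda_F-\lambda_F',f_F-f_F')=\langle h_F-h_F',x-x'\rangle+\langle g_F-g_F',x_{\lambda_F}-x_{\lambda_F'}\rangle .$$

By (3.8) at $x$ and at $x'$, the last term is at most $\langle g_F-g_F',x-x'\rangle$. Moreover, $\sum_n(m_n-m_n')=0$ implies

$$\sum_n(m_n-m_n')(s_{n,F}-s_{n,F}')=-\sum_n\eta_n(m_n-m_n')^2 .$$

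Sum Lemma 2.4(c) over $n$, and use (2.2) and (3.7). This gives

$$\langle g_F+h_F-g_F'-h_F',x-x'\rangle\ge\frac12\sum_n\eta_n\|\lambda_F^n-\lambda_F'^{\,n}\|_2^2-\frac52(\rho(x)-\rho(x'))^2.\tag{3.12}$$

*Part 2: no mass is lost in the limit.* Keep $x$ fixed, and put

$$Gx=\lim_Fg_F\in K,\qquad f=f_{x,Gx},\qquad\bar s_n=\lim_Fs_{n,F}.$$

Then $f_F\to f$ pointwise on $E$. By (3.10), each $\bar s_n$ is finite and

$$f(u)\le4\rho(x)^2,\quad\forall\,u\in E.\tag{3.13}$$

On the whole well-ordered set $E$, define $\lambda^n(x)=W(f,\bar s_n,\eta_n)$ if $m_n>0$, and $\lambda^n(x)=0$ otherwise. We claim that

$$\lim_F\|\lambda_F^n-\lambda^n(x)\|_1=0.\tag{3.14}$$

For the proof, write $\lambda^n=\lambda^n(x)$ and let $n$ range over the one or two indices with $m_n>0$. Lemma 2.4(b) gives

$$(\lambda_F^n,f_F)=m_ns_{n,F}+\eta_nQ(\lambda_F^n),\qquad(\lambda_F^n,f)\le m_n\bar s_n+\eta_n(\lambda_F^n,T\lambda^n).$$

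Applying (3.9) with $g=Gx$, we obtain

$$\lim_F\sum_n\eta_n\big[Q(\lambda_F^n)-(\lambda_F^n,T\lambda^n)\big]\le0.\tag{3.15}$$

On the other hand, if $\lambda_u^n>0$, then Lemma 2.4(b) gives

$$\eta_n\lim_F(T\lambda_F^n)_u\ge\lim_F\,(f_F(u)-s_{n,F})=f(u)-\bar s_n=\eta_n(T\lambda^n)_u .$$

Since $0\le T\lambda_F^n\le1$ and $\lambda^n$ is summable, it follows that

$$\lim_F\big[Q(\lambda^n)-(\lambda^n,T\lambda_F^n)\big]\le0.\tag{3.16}$$

Together, (3.15) and (3.16) give $\lim_F\sum_n\eta_nQ(\lambda_F^n-\lambda^n)\le0$. By (2.2), $\sigma(\lambda^n)=m_n$ and $\lambda_F^n\to\lambda^n$ pointwise. Lemma 2.3 now proves (3.14).

*Part 3: verification.* If $\rho(x)>0$, define

$$Hx=\sum_{n,u}\lambda_u^n(x)Bu .$$

By (3.14), $h_F\to Hx$ in norm, so $Hx\in K$. If $\rho(x)=0$, put $Gx=Hx=Bx$ and $\lambda^n(x)=0$ for all $n$. Define the pseudometric $D$ by

$$D(x,y)^2=\frac12\sum_n\eta_n\|\lambda^n(x)-\lambda^n(y)\|_2^2 .$$

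Property (S1) holds by definition. Property (S2) follows from (3.11) and (3.13) when $\rho(x)>0$, and from monotonicity when $\rho(x)=0$.

If $\rho(x),\rho(y)>0$, then (S3) is obtained by passing to the limit in (3.12). If both vanish, it follows from monotonicity. If $\rho(x)>0=\rho(y)$, the left side of (S3) is at least $-8\rho(x)^2$ by (S2), while $D(x,y)^2\le2\rho(x)^2$ by (3.6). So (S3) holds in this case too.

Finally, let $\rho(x)>0$ and $D(x_j,x)\to0$. The families $(\lambda_u^n(x_j))_{n,u}$ have total mass at most one. They converge pointwise to $(\lambda_u^n(x))_{n,u}$, which has total mass one. By Lemma 2.3 they converge in $\ell_1$. In particular $\rho(x_j)>0$ for large $j$. Since $B$ is bounded, $Hx_j\to Hx$. This is (S4). □

## 4. Convergence analysis

We first establish the estimates that the scheme preserves. They include the monotonicity of $B_k$, so Proposition 3.6 applies at every iteration.

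**Lemma 4.1.** *Given Statement 3.1 and Assumption 3.2, the following hold for every $k\ge0$.*

(i) $\langle B_kx-B_ky,x-y\rangle\ge d_k(x,y)^2$ *for all $x,y$, and $d_k(x,Z)>0$ for $x\notin Z$.*

(ii) *$B_k=B_0$ on $Z$, and both $B_k$ and $P_k$ are continuous at each point of $Z$.*

(iii) *If $x\notin Z$ and $d_k(x_j,x)\to0$, then $P_kx_j\to P_kx$.*

(iv) $\|B_kx-P_kx\|\le\theta_k$ *for all $x$.*

*Moreover, $P_k$ is continuous on $E$, and $\|P_{k+1}x-P_kx\|\le\theta_k$ for all $x$.*

*Proof.* For $k=0$, properties (i)–(iv) follow from Step I. Assume that they hold for $k$. By (i),

$$d_k(x,y)^2\le2N\|x-y\|.\tag{4.1}$$

Together with (ii) and (iii), this shows that $P_k$ is continuous on $E$.

By the triangle inequality, $r_k$ and $d_k(\cdot,Z)$ are $1$-Lipschitz with respect to $d_k$. By (i) and (iii), both are positive outside $Z$. Thus the zero set of $\rho_k$ is exactly $Z$, and

$$(\rho_k(x)-\rho_k(y))^2\le\tfrac1{128}\,d_k(x,y)^2.\tag{4.2}$$

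From (i), (S3) and (4.2),

$$3\langle B_{k+1}x-B_{k+1}y,x-y\rangle\ge\left(1-\tfrac{10}{128}\right)d_k(x,y)^2+D_k(x,y)^2\ge3\,d_{k+1}(x,y)^2 .$$

Since $\sqrt6\,d_{k+1}\ge\max\{d_k,D_k\}$, we obtain (i) for $k+1$. The same inequality and (S4) give (iii) for $k+1$.

Let $z\in Z$. By (S2) and Lemma 2.1, for $g\in\{G_kx,H_kx\}$ and $\delta>0$,

$$\|g-B_kz\|\le\sup_{\|u-x\|\le\delta}\|B_ku-B_kz\|+\frac{4\rho_k(x)^2}{\delta}.$$

As $x\to z$ we have $\rho_k(x)\to0$, by (4.1) and (4.2). Letting $x\to z$ and then $\delta\to0$, and using (S1), we see that $G_k$ and $H_k$ are continuous at $z$. This proves (ii) for $k+1$.

Next let $x\notin Z$ and $\delta=r_k(x)^2/(4N)$. If $\|u-x\|\le\delta$, then $d_k(u,x)<r_k(x)$ by (4.1). Hence

$$\|B_ku-P_kx\|\le\|B_ku-P_ku\|+\|P_ku-P_kx\|\le\tfrac98\theta_k .$$

The definition of $\rho_k$ gives $4\rho_k(x)^2/\delta\le\theta_k/8$. By (S2) and Lemma 2.1,

$$\|G_kx-P_kx\|\le\tfrac54\theta_k,\qquad\|H_kx-P_kx\|\le\tfrac54\theta_k.\tag{4.3}$$

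For $x\in Z$, (4.3) follows from (S1) and (iv). Therefore, for all $x\in E$,

$$\|B_{k+1}x-P_{k+1}x\|\le\tfrac13\big(\|B_kx-P_kx\|+\|G_kx-P_kx\|\big)\le\tfrac34\theta_k=\theta_{k+1},$$

and $\|P_{k+1}x-P_kx\|=\frac13\|H_kx-P_kx\|\le\theta_k$. □

We can now prove the main result.

**Theorem 4.2.** *Let $C$ be a nonempty subset of a real Banach space $E$, and let $A:C\to E^*$ be monotone with bounded range. The following are equivalent.*

(a) *$A$ has a continuous monotone extension to some open set containing $\overline{\operatorname{co}}\,C$.*

(b) *$A$ satisfies* (T).

(c) *For every $\varepsilon>0$, $A$ has a continuous monotone extension $\tilde A:E\to E^*$ whose values lie within distance $\varepsilon$ of $\overline{\operatorname{co}}^{\,w^*}A(C)$.*

*Proof.* Clearly (c) implies (a). The limit point in (T) belongs to $\overline{\operatorname{co}}\,C$, so (a) implies (b) by Lemma 2.2.

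Assume (b), and run Algorithm 3.3. Since $\sum_k\theta_k<\infty$, Lemma 4.1 shows that the continuous maps $P_k$ converge uniformly to a continuous map $\tilde A$. By Lemma 4.1(iv), $B_k\to\tilde A$ uniformly as well. Each $B_k$ is monotone, takes values in the closed set $K$, and agrees with $A$ on $C$. These three properties pass to the limit. □

We next determine the bounded convex bodies on which (T) is automatic. A point $x$ of a bounded closed convex set $C$ is *denting* if

$$x\notin\overline{\operatorname{co}}\,\{u\in C:\|u-x\|\ge r\}\quad\text{for every }r>0 .$$

By the Hahn–Banach theorem, this is equivalent to $x$ lying in slices $\{u\in C:\langle g,u\rangle>\alpha\}$ of arbitrarily small diameter.

**Corollary 4.3.** *Let $C$ be a bounded closed convex set with nonempty interior in a real Banach space $E$. Every bounded continuous monotone operator $A:C\to E^*$ has a continuous monotone extension to $E$ if and only if every boundary point of $C$ is denting.*

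*Proof.* Suppose that all boundary points are denting. Let $x_{\mu_j}\to x$ and $v_{\mu_j}\to0$. To verify (T), it suffices to show that $A_{\mu_j}\to Ax$. For interior points this is Lemma 2.2.

Let $x$ be a boundary point and put $C_r=\{u\in C:\|u-x\|\ge r\}$. Since $A$ is bounded and continuous, it is enough to show that $\mu_j(C_r)\to0$ for each $r>0$. Otherwise, along a subsequence, $\mu_j(C_r)\ge\tau$ for some $\tau\in(0,\frac12]$. We can then write

$$x_{\mu_j}=\tau z_j+(1-\tau)y_j,\qquad z_j\in\operatorname{co}C_r,\quad y_j\in C .$$

Let $\kappa=\operatorname{dist}(x,\operatorname{co}C_r)>0$. For large $j$, both $z_j$ and $y_j$ are at distance at least $\tau\kappa/2$ from $x_{\mu_j}$. Choose a slice containing $x$ of diameter less than $\tau\kappa/2$. For large $j$ it contains $x_{\mu_j}$, and hence it contains $z_j$ or $y_j$. This is a contradiction.

Conversely, suppose that some boundary point is not denting. After a translation we may assume that it is $0$. There are $r>0$ and $\mu_j\in\mathcal P(C)$ supported in $\{\|u\|\ge r\}$ with $x_{\mu_j}\to0$. Since $C$ has interior, there is $g\in E^*$ with $\|g\|=1$ and $g\ge0$ on $C$.

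Well-order the closed unit ball $I$ of $E^*$. For $x\in C$ let $f_x(\varphi)=\langle\varphi,x\rangle$ on $I$, and put

$$s(x)=\|x\|-\langle g,x\rangle,\qquad\lambda(x)=W(f_x,s(x),1),\qquad Ax=\sum_{\varphi\in I}\lambda_\varphi(x)\varphi-s(x)g .$$

By Lemma 2.4(a), $\sigma(\lambda(x))=\langle g,x\rangle$, so $A$ is bounded. By Lemma 2.4(c),

$$\langle Ax-Ay,x-y\rangle\ge Q(\lambda(x)-\lambda(y)).$$

Thus $A$ is monotone. This inequality, (2.2) and Lemma 2.3 also show that $x\mapsto\lambda(x)$ is continuous into $\ell_1(I)$. Hence $A$ is continuous.

Finally, $A0=0$, and for $x\in C$,

$$\big\|Ax+\|x\|g\big\|\le2\langle g,x\rangle,\qquad|\langle Ax,x\rangle|\le3\|x\|\langle g,x\rangle .$$

Average these inequalities with respect to $\mu_j$, and use $\langle g,x_{\mu_j}\rangle\to0$ and the boundedness of $C$. We obtain $\liminf\|A_{\mu_j}\|\ge r$ and $v_{\mu_j}\to0$. Comparison with the unit mass at $0$ shows that (T) fails. □

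The denting condition holds for balls in uniformly convex spaces, which include the spaces used in [17]. In finite dimensions it means that $C$ is strictly convex. For compact sets, (T) can be checked directly for each operator.

**Corollary 4.4.** *Let $C$ be a nonempty compact subset of a real Banach space $E$, and let $A:C\to E^*$ be continuous and monotone.*

(i) *If $A$ is strictly monotone, it has a continuous monotone extension to $E$.*

(ii) *If $C$ is convex, such an extension exists if and only if $A$ is affine on every segment $[x,y]\subset C$ with $\langle Ax-Ay,x-y\rangle=0$.*

*Proof.* For necessity in (ii), apply (T) to a measure on $\{x,y\}$ and to the unit mass at its barycenter.

For the remaining assertions, let $x_{\mu_j}\to x$ and $v_{\mu_j}\to0$. Every subsequence has a further subsequence along which $\mu_j$ converges weakly to a Borel probability measure $\mu$ on $C$. Integrals of continuous Banach-valued maps on the compact set $C$ then converge in norm. Hence $x=\int u\,d\mu$ and $A_{\mu_j}\to\int A\,d\mu$. Since $v_{\mu_j}\to0$, we also have $\langle Au-Aw,u-w\rangle=0$ for all $u,w$ in the support of $\mu$. It suffices to show that $x\in C$ and $\int A\,d\mu=Ax$.

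In case (i), $\mu$ is the unit mass at $x$, and we are done.

In case (ii), we show that $A(x_\nu)=A_\nu$ for every $\nu\in\mathcal P(\operatorname{supp}\mu)$, by induction on the number of atoms. Suppose that this holds for $\nu$, and let $u\in\operatorname{supp}\mu$. Since $v_\nu=0$, identity (2.1) gives $\langle A(x_\nu)-Au,x_\nu-u\rangle=0$. Thus $A$ is affine on $[x_\nu,u]$, which is the induction step. Approximating $\mu$ by such measures completes the proof. □

**Remark 4.5.** *Theorem 4.2 has no analogue for gradients of convex functions.* Let $E=\ell_1$, with unit vectors $e_n$ and coordinate functionals $e_n^*$. Let $\{g_n\}$ list all finitely supported vectors with entries in $\{-1,0,1\}$, each infinitely often. On $C=\{e_n:n\ge1\}$ define $Ae_n=e_n^*+g_n/8$.

For $m\ne n$ we have $\langle Ae_n,e_n-e_m\rangle\ge\frac34$. Hence $Ae_n$ is a subgradient at $e_n$ of the Lipschitz convex function $\sup_m\langle Ae_m,\cdot-e_m\rangle$. Also $v_\mu\ge\frac34(1-\max_n\mu_{e_n})$, which implies (T) because $A$ is bounded and the points $e_n$ are uniformly separated. So $A$ has a continuous monotone extension to $\ell_1$.

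Suppose that such an extension were the derivative of a convex function $\Psi$. The numbers $\Psi(e_n)$ are bounded below, and $\limsup_n\langle Ae_n,x\rangle=\|x\|/8$. The subgradient inequalities at the points $e_n$ would give $\Psi(x)\ge\|x\|/8-c$ for a constant $c$. Composing $\Psi$ with a cutoff would produce a nonzero $C^1$ function with bounded support on $\ell_1$. No such function exists [9, Chapter II].

**Remark 4.6.** *One cannot take $\varepsilon=0$ in Theorem 4.2(c).* The operator $A(s,0)=(0,s)$ on $[-1,1]\times\{0\}$ is the restriction of a skew linear map. However, a continuous monotone operator on $\mathbb R^2$ of the form $(0,g)$ satisfies $(g(s,t)-g(s',t'))(t-t')\ge0$. Letting $t\to t'$ from both sides shows that $g$ does not depend on $s$.

## 5. A model in electricity production

We consider a Nash–Cournot market of the kind studied in [17], with one generating unit per company, a common price and an emission cap. The output vector $x$ lies in a compact box $X\subset\mathbb R^n$ with nonempty interior. The price is $\alpha-\beta\sum_jx_j$, where $\beta\ge0$. The total cost $c(x)=\sum_jc_j(x_j)$ and the total emission $h(x)=\sum_jh_j(x_j)$ are convex and $C^1$ on $X$. The emission cap is $\bar h$, and the permit price $\pi$ lies in $[0,\bar\pi]$ with $\bar\pi>0$.

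With $\mathbf 1=(1,\dots,1)$, the equilibrium conditions form problem (1.1) on $C=X\times[0,\bar\pi]$ for the operator

$$A(x,\pi)=\Big(\beta x+\big(\beta\textstyle\sum_jx_j-\alpha\big)\mathbf 1+\nabla c(x)+\pi\nabla h(x),\ \ \bar h-h(x)\Big).$$

Let $R(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle\ge0$. For $z=(x,\pi)$ and $z'=(x',\pi')$ in $C$,

$$\begin{aligned}\langle Az-Az',z-z'\rangle={}&\beta\|x-x'\|^2+\beta\Big(\sum_j(x_j-x_j')\Big)^2+\langle\nabla c(x)-\nabla c(x'),x-x'\rangle\\&+\pi R(x',x)+\pi'R(x,x').\end{aligned}\tag{5.1}$$

Thus $A$ is monotone on $C$. A half-space method may visit negative outputs and negative permit prices. There the formula for $A$ can be undefined or fail to be monotone, as happens for $h_j(x_j)=x_j^{3/2}$. Corollary 4.4 decides whether some other extension is available.

*Case 1: $\beta>0$.* If (5.1) vanishes, then $x=x'$. For fixed $x$ the operator is affine in $\pi$. Hence $A$ has a bounded continuous monotone extension to $\mathbb R^{n+1}$, for all costs and emissions as above.

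*Case 2: $\beta=0$, $c$ is linear and $h$ is not affine.* This is a market with a fixed electricity price. Now (5.1) vanishes on every segment in $X\times\{0\}$, and the last component of $A$ fails to be affine on one of these segments. Hence $A$ has no continuous monotone extension to any open set containing $C$.

## 6. Conclusion

We proved that condition (T) characterizes the bounded monotone operators that have a continuous monotone extension, on arbitrary subsets of arbitrary real Banach spaces. For such operators, this settles when one may assume a continuous monotone operator on the whole space, as is natural for methods that leave the feasible set. On bounded convex bodies, the assumption costs nothing for bounded continuous operators exactly when all boundary points are denting.

Our proof uses the boundedness of the range and gives no modulus of continuity. We have not characterized the extension of unbounded or of pseudomonotone operators, and we make no claim about the convergence of the algorithm in [17].
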